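# How Far Can an Optimal Mobile Service Unit Be from the Weber Point?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carrizosa, Muñoz-Márquez and Puerto showed that, on a line, the optimal patrolling interval of a service unit contains a median of the demand. We study how much of this localization theorem survives in $\mathbb R^n$, $n\ge2$. The patrolling area may be any affine image, of at least a given volume, of a centrally symmetric convex body. We ask by what factor an optimal area must be enlarged, in the worst case, to reach a Weber point.

For ellipsoidal areas the factor is at most $n$ under every norm. It equals $n$ for the maximum norm when $n\ge3$, $\sqrt n$ for the rectilinear norm, and $(n-1)/2+O(1/n)$ for the Euclidean norm. For any centrally symmetric convex shape it is at most $2n$. When $n\ge3$, parallelotopes need at least $2n-1$ under a suitable norm.

**Keywords:** location, patrolling, Weber problem, localization theorems, John ellipsoid

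## 1. Introduction

In the Weber problem one seeks a point whose expected distance to a random demand is least. Its solutions are called Weber points, and on a line they are the medians.

A patrolling unit occupies a random position instead of a fixed one. Without restrictions on that position it is best to park the unit, see [2,5], so patrolling models require an area of at least a given size. Rectangular areas in $\mathbb R^n$ are treated in [4], and intervals of the line in [6].

On the line the mobile and the static problems are tied by a localization theorem [6, theorem 5]. If $[c-l,c+l]$ is an optimal interval and $\mathcal M$ is the set of medians, then $c\in\mathcal M+[-l,l]$.

For the rectilinear norm and rectangles parallel to the axes, this extends to $\mathbb R^n$ coordinate by coordinate. For the Euclidean norm it fails completely, since an optimal rectangle can be arbitrarily far from the Weber point (example 1). We show that localization is recovered, for every norm, once the area may be deformed by affine maps. The price is that the optimal area has to be enlarged about its center. Our bounds on the worst-case factor are the following.

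| Shape | Norm | Factor | Theorem |
|---|---|---|---|
| centrally symmetric, convex | any | at most $2n$ | 1 |
| parallelotope, $n\ge3$ | a suitable polyhedral norm | at least $2n-1$ | 2 |
| ellipsoid | any | at most $n$ | 3 |
| ellipsoid, $n\ge3$ | $\ell_\infty$ | exactly $n$ | 4 |
| ellipsoid | $\ell_1$ | exactly $\sqrt n$ | 4 |
| ellipsoid | $\ell_2$ | between $\frac{n-1}2$ and $\frac{n-1}2+\frac{32}{n+1}$ | 5, 6 |

The closest earlier results concern inscribed bodies. John [14] proved that a convex body lies in the $n$-fold enlargement of its largest inscribed ellipsoid. Lassak [15] obtained the sharp ratio $2n-1$ for largest inscribed affine images of centrally symmetric bodies, and arbitrary pairs of bodies are treated in [11]. Inscribed bodies correspond to the limiting case of our problem in which the area just fits into the set of Weber points, and our polyhedral examples come from this case. In general an optimal area is not a largest inscribed body of a level set, so the upper bounds need further arguments. The Euclidean factor, about half of John's, does not come from this limiting case at all.

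Versions of John's theorem for log-concave functions are given in [1,12,13]. They rest on pointwise domination rather than on averaging. Averages over a location-scale family are minimized in variational inference, where Domke [8] bounds the distance to the minimizer under strong convexity. We know of no earlier bounds on the factors above for $n\ge2$.

Section 2 states the model and treats general shapes. Section 3 deals with ellipsoids, and section 4 with ellipsoids under the Euclidean norm. Section 5 collects the conclusions.

## 2. Localizing optimal solutions: The general case

Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm, $B$ is its unit ball, and $x=(x_1,x')$ with $x'\in\mathbb R^{n-1}$.

Let $\gamma$ be a norm on $\mathbb R^n$, and let the demand $A$ be a random vector with finite first moment. The function
$$f(x)=\mathrm E\,\gamma(x-A)$$
is convex, Lipschitz and coercive. Let $\mathcal M$ be its set of minimizers, the Weber points.

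Let $K=-K$ be a convex body, $\|\cdot\|_K$ the norm with unit ball $K$, and $X$ a uniform random point of $K$. The patrolling area is $c+LK$, where $L$ is an $n\times n$ matrix. Given $V>0$, the problem is
$$\min_{c,L}\ \mathrm E f(c+LX)\qquad\text{s.t.}\quad \operatorname{vol}(c+LK)\ge V.\tag{P}$$
The feasible set is closed. The objective is continuous and at least $\mathrm E\gamma(c+LX)-\mathrm E\gamma(A)$, which is coercive in $(c,L)$. Hence optimal solutions exist.

The *localization factor* is
$$\Lambda(\gamma,K)=\sup\ \min_{m\in\mathcal M}\|L^{-1}(m-c)\|_K,$$
where the supremum runs over all demands, all $V>0$ and all optimal solutions $(c,L)$ of (P). It is the least $\Lambda$ for which $c\in\mathcal M+\Lambda LK$ always holds. On the line, theorem 5 of [6] gives $\Lambda\le1$.

The first example explains why $L$ is left free. It uses the sensitivity of the Euclidean Weber point to a remote demand point carrying almost half of the weight, see [7].

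**Example 1.** Let $\gamma=|\cdot|$ and $v=(1,\dots,1)/\sqrt n$. Place the demand at $0$ and $kv$, with weights proportional to $k+1$ and $k$. Then $\mathcal M=\{0\}$.

Suppose that only translates of $K$ are allowed, and let $c_k$ be an optimal center. Up to a positive factor and an additive constant, $f(x)$ equals $|x|+\frac k{k+1}(|x-kv|-k)$. This converges locally uniformly to $F(x)=|x|-\langle v,x\rangle$, so a limit point of $(c_k)$ would minimize $\mathrm EF(c+X)$. But this expectation is positive for every $c$, and it tends to $0$ along $c=sv$ as $s\to\infty$. Therefore $|c_k|\to\infty$.

The same happens for axis-parallel rectangles with free side lengths and volume at least $V$. That problem is convex in the center and the half-sides, and here it is invariant under permutations of the coordinates, so some cube is optimal. Its volume can be taken equal to $V$, because $s\mapsto\mathrm Ef(c+sX)$ is convex and even. The preceding argument applies to this cube.

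We return to (P). Given an optimal solution $(c,L)$, put
$$g(x)=f(c+Lx)-\min f .$$
Then $g$ is convex, Lipschitz and nonnegative, and its zeros are the points $z=L^{-1}(m-c)$ with $m\in\mathcal M$. The optimality conditions take the isotropic form that is usual for extremal affine positions, see [10].

**Lemma 1.** *If $(c,L)$ is optimal, there is $\lambda\ge0$ such that*
$$\mathrm E\,\nabla g(X)=0,\qquad \mathrm E\,[\nabla g(X)X^{\top}]=\lambda I.\tag{1}$$
*If $\lambda=0$, then $c+LK\subset\mathcal M$. When $K=B$, every area of volume $V$ satisfying (1) is optimal.*

*Proof.* Since $g$ is Lipschitz and differentiable almost everywhere, we may differentiate under the expectation. The function $\mathrm Eg(b+SX)$ is minimized over $\det S=1$ at $(b,S)=(0,I)$. Varying $b$ gives the first equation. Taking $S=\exp(sY)$ gives $\mathrm E\langle\nabla g(X),YX\rangle=0$ for every traceless $Y$, which is the second.

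If $g(z)=0$, then (1) and convexity give
$$n\lambda=\mathrm E\langle\nabla g(X),X-z\rangle\ge\mathrm Eg(X).$$
Thus $\lambda\ge0$, and $\lambda=0$ forces $g=0$ on $K$.

Finally, let $K=B$ and assume (1). Every ellipsoid of volume at least $\operatorname{vol}B$ has the form $b+SB$, with $S$ positive definite and $\det S\ge1$. Then $\operatorname{tr}S\ge n$, and by convexity
$$\mathrm Eg(b+SX)\ge\mathrm Eg(X)+\lambda(\operatorname{tr}S-n)\ge\mathrm Eg(X).\qquad\square$$

In the proofs of upper bounds we may therefore assume $\lambda>0$. Inside expectations we often omit the argument $X$.

**Theorem 1.** *For every norm $\gamma$ and every convex body $K=-K$, one has $\Lambda(\gamma,K)\le2n$.*

*Proof.* Let $g(z)=0$ and $T=\|z\|_K$. Choose $e$ with $\langle e,z\rangle=T$ and $|\langle e,x\rangle|\le1$ on $K$, and put $t=\langle e,X\rangle$. By convexity,
$$\langle\nabla g(X),X-z\rangle\ge g(X),\qquad\langle\nabla g(X),X\rangle\ge g(X)-g(0).$$
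Multiply these inequalities by $1+t$ and $1-t$ respectively, add them, and take expectations. By (1) and Jensen's inequality,
$$2n\lambda-T\lambda\ge2\,\mathrm Eg(X)-g(0)\ge0.\qquad\square$$

For polyhedral norms the set of Weber points can have nonempty interior, see [9]. The next lemma turns this into lower bounds.

**Lemma 2.** *Let $\gamma(y)=\max_{\xi\in P}\langle\xi,y\rangle$ be a norm whose dual ball $P$ is a polytope. Let $Q$ be an $n$-dimensional polytope each of whose facet normals is parallel to an edge of $P$, and let $z\in Q$. If every set $c+LK\subset Q$ of largest volume satisfies $\|L^{-1}(z-c)\|_K\ge T$, then $\Lambda(\gamma,K)\ge T$.*

*Proof.* Write $Q=\{x:\langle\nu_i,x\rangle\le b_i\text{ for all }i\}$, and fix a ball $N$ containing $Q$ in its interior.

Given $i$, rescale so that $\nu_i=\xi-\xi'$ for an edge $[\xi',\xi]$ of $P$. Choose $v$ such that $\langle\cdot,v\rangle$ is maximized over $P$ exactly on that edge. Then $\langle\nu_i,v\rangle=0$, and
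$$\gamma(y)=\langle\xi',y\rangle+\langle\nu_i,y\rangle_+$$
on an open cone containing $v$. Take $a=x^0-Rv$, where $\langle\nu_i,x^0\rangle=b_i$ and $R$ is large. On $N$, the function $\gamma(x-a)$ is then $(\langle\nu_i,x\rangle-b_i)_+$ plus an affine function.

In the same way, each vertex $\xi$ of $P$ gives a point $a$ with $\gamma(x-a)=\langle\xi,x\rangle+\text{const}$ on $N$. The vertices positively span $\mathbb R^n$, so such points can cancel any linear term. We obtain a discrete demand whose objective $f_0$ agrees on $N$, up to a positive factor and a constant, with $\sum_i(\langle\nu_i,x\rangle-b_i)_+$. By convexity its set of Weber points is $Q$.

Add a weight $\varepsilon>0$ at $z$. The new objective is proportional to $f_0+\varepsilon\gamma(\cdot-z)$, and $z$ is its only minimizer. Let $V$ be the largest volume of an affine image of $K$ in $Q$. As $\varepsilon\to0$, the optimal solutions of (P) stay bounded, and each limit point is optimal for $f_0$. Such a limit is an area of volume $V$ contained in $Q$, and the assertion follows. $\square$

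We now show that theorem 1 cannot be improved by more than 1. The value $2n-1$ is that of [15]. Lemma 2 requires information on all largest inscribed bodies, so we give the computation in full.

**Theorem 2.** *For $n\ge3$ and $K=[-1,1]^n$ there is a polyhedral norm $\gamma$ with $\Lambda(\gamma,K)\ge2n-1$.*

*Proof.* Let $Q=\{x:|x_j|\le x_1\le1,\ j=2,\dots,n\}$ and $z=0$. Let $\gamma(y)=\sum_i|\langle\nu_i,y\rangle|$, where the $\nu_i$ are the facet normals of $Q$. The dual ball is a zonotope with an edge parallel to each $\nu_i$.

Suppose $c+LK\subset Q$. Changing signs of columns, assume $\alpha_k:=L_{1k}\ge0$, and put $\alpha=\sum_k\alpha_k$. The inclusion means
$$c_1+\alpha\le1,\qquad c_1\pm c_j\ge\sum_k|\alpha_k\pm L_{jk}|\quad(j\ge2).$$
Averaging over the two signs gives $c_1\ge\alpha+\sum_k(|L_{jk}|-\alpha_k)_+$.

Write the $k$th column of $L$ as $\alpha_k(1,\theta_k)+(0,v_k)$, where $\theta_k\in[-1,1]^{n-1}$ and the entries of $v_k$ have absolute values $(|L_{jk}|-\alpha_k)_+$. With $\beta_k=\|v_k\|_1/(2n-2)$ we get
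$$\sum_k(\alpha_k+\beta_k)\le\frac{c_1+\alpha}2\le\frac12.\tag{2}$$

Expand $\det L$ by multilinearity, and let $S$ be the set of columns in which the first summand is chosen. The term with $S=\emptyset$ vanishes. In any other term, factor out the $\alpha_k$, subtract one column of $S$ from the other columns of $S$, and expand along the first row. Since $|\theta_k-\theta_{k'}|\le2\sqrt{n-1}$, Hadamard's inequality and (2) give
$$\frac{|\det L|}{(2n-2)^{n-1}}\le\sum_{S\ne\emptyset}(n-1)^{-(|S|-1)/2}\prod_{k\in S}\alpha_k\prod_{k\notin S}\beta_k\le\prod_k(\alpha_k+\beta_k)\le(2n)^{-n}.$$

The box $[1-\frac1n,1]\times[-1+\frac1n,1-\frac1n]^{n-1}$ attains this bound. Hence every largest parallelotope gives equality throughout. This has three consequences:

1. $c_1+\alpha=1$, and $\alpha_k+\beta_k=1/(2n)$ for all $k$.
2. $\prod_k\beta_k=0$, so some $\alpha_k$ equals $1/(2n)$.
3. The terms with $|S|\ge2$ vanish, because $n\ge3$. The term with $S=\{k:\alpha_k>0\}$ is positive, so only one $\alpha_k$ is nonzero.

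Thus $\alpha=1/(2n)$, and the first coordinate shows that $\|L^{-1}c\|_K\ge c_1/\alpha=2n-1$. Lemma 2 completes the proof. $\square$

## 3. Localizing optimal solutions: The ellipsoidal case

From now on $K=B$, so that the patrolling area is an arbitrary ellipsoid. In this case the bound of theorem 1 can be halved. We use the divergence-free field
$$Z(x)=\big((n-1)(1+x_1),\,-x'\big).\tag{3}$$

**Theorem 3.** *For every norm $\gamma$, one has $\Lambda(\gamma,B)\le n$.*

*Proof.* Suppose that $\lambda>0$ and that $g(z)=0$ for some $z$ with $|z|=T\ge n$. After a rotation, $z=Te_1$. Replace $g$ by its average over the orthogonal maps fixing $e_1$. This preserves convexity, nonnegativity, the zero at $z$ and the equations (1).

Now $g(x)=G(x_1,|x'|)$, where $G(s,r)$ is nondecreasing in $r\ge0$ and $G(s,0)$ is nonincreasing for $s\le T$. Thus $ne_1$ minimizes $g$ on the half-space $x_1\le n$. By convexity, $g$ is nondecreasing along every ray from $ne_1$ into that half-space.

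By (1), $\mathrm E\langle\nabla g,Z\rangle=0$. At a point $x$ of the unit sphere with $x_1=s$, one has $\langle Z(x),x\rangle=(1+s)(ns-1)$. The divergence theorem therefore gives
$$\int_{-1}^1\varphi(s)w(s)\,\mathrm ds=0,\tag{4}$$
where
$$\varphi(s)=G\big(s,\sqrt{1-s^2}\big),\qquad w(s)=(1+s)(ns-1)(1-s^2)^{(n-3)/2}.$$

Project the sphere from $ne_1$ onto the hyperplane $x_1=1/n$. The value of $g$ at the projected point is $h(\sigma(s))$, where
$$\sigma(s)=\frac{\sqrt{1-s^2}}{n-s},\qquad h(\tau)=G\Big(\frac1n,\Big(n-\frac1n\Big)\tau\Big).$$
The function $h$ is Lipschitz and nondecreasing. By monotonicity along rays, $\varphi\le h\circ\sigma$ for $s\ge1/n$, where $w\ge0$. Likewise $\varphi\ge h\circ\sigma$ for $s\le1/n$, where $w\le0$. Hence
$$\varphi\,w\le(h\circ\sigma)\,w\quad\text{on }(-1,1).\tag{5}$$

Put $p(s)=(1+s)(n-s)^{n-1}$. Differentiation shows that
$$w=-(\sigma^{n-1}p)',\qquad(\sigma^2)'=\frac{2(1-ns)}{(n-s)^3},\qquad p'=\tfrac12(n-s)^{n+1}(\sigma^2)'.$$
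In particular $\int_{-1}^1w=0$. For $0<\tau<\sigma(1/n)$, the set $\{\sigma>\tau\}$ is an interval $(a,b)$ with $\sigma(a)=\sigma(b)=\tau$. An integration by parts gives
$$W(\tau):=\int_a^bw=-\tau^{n-1}\int_a^bp'=-\frac{n+1}2\,\tau^{n-1}\int_a^b(n-s)^n(\sigma^2-\tau^2)\,\mathrm ds<0 .$$
By (4), (5) and Fubini's theorem,
$$0\le\int_{-1}^1(h\circ\sigma)\,w\,\mathrm ds=\int_0^{\sigma(1/n)}h'(\tau)W(\tau)\,\mathrm d\tau\le0 .$$

It follows that $h$ is constant on $[0,\sigma(1/n)]$ and that (5) is an equality. So $g$ is constant on the sphere, with value $h(0)=g(e_1/n)$. The convex function $g$ then attains its maximum over $B$ at an interior point, and is constant on $B$. This contradicts $\lambda>0$. $\square$

**Remark 1.** The proofs of theorems 1 and 3 apply to any Lipschitz, coercive convex function $f$. They also show that, unless the optimal area lies inside $\mathcal M$, the enlarged area contains all of $\mathcal M$.

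For lower bounds we recall that the largest ellipsoid in a convex body is unique. For a cube or a regular simplex it is the inscribed ball, see [3]. The distance from the center to a vertex is $\sqrt n$ times the inradius for the cube, and $n$ times the inradius for the simplex.

**Theorem 4.** *One has:*

1. *$\Lambda(\ell_\infty,B)=n$ for $n\ge3$. In the plane, $\Lambda(\gamma,B)=2$ whenever the unit ball of $\gamma$ is a hexagon.*
2. *$\Lambda(\ell_1,B)=\sqrt n$.*

*Proof.* For the first part, the upper bounds are theorem 3. The dual ball of $\ell_\infty$ has edges parallel to all vectors $e_i\pm e_j$, $i\ne j$. For $n\ge3$, the set
$$Q=\{x:\ x_1\ge x_2\ge\dots\ge x_{n-1}\ge|x_n|,\ \ x_1+x_2\le1\}$$
is bounded, has nonempty interior, and is defined by $n+1$ inequalities with such normals. It is therefore a simplex, and lemma 2 applied to a vertex gives $\Lambda\ge n$. For a hexagonal norm, take a triangle whose normals are parallel to the three edge directions of the dual hexagon.

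For the second part, lemma 2 with $Q=[-1,1]^n$ gives $\Lambda\ge\sqrt n$. For the reverse inequality, write $f(x)=\sum_if_i(x_i)$, and let $r_i$ be the $i$th row of $L$. By symmetry,
$$\mathrm E\big[f_i'(c_i+\langle r_i,X\rangle)X\big]=d_ir_i$$
for some number $d_i$. The second equation in (1) becomes $L^\top\operatorname{diag}(d_i)L=\lambda I$. Since $\lambda>0$, the matrix $LL^\top$ is diagonal, with entries $|r_i|^2$.

The first equation in (1) says that $\mathrm Ef_i'(c_i+\langle r_i,X\rangle)=0$. Hence the convex function $f_i$ has a minimizer $m_i$ with $|m_i-c_i|\le|r_i|$. Then $m\in\mathcal M$, and
$$|L^{-1}(m-c)|^2=\sum_i\frac{(m_i-c_i)^2}{|r_i|^2}\le n.\qquad\square$$

## 4. Localizing optimal solutions: The Euclidean case

For the Euclidean norm $\mathcal M$ is a point or a segment, and lemma 2 is not available. Nevertheless the factor grows linearly with $n$, even when the demand lies on a line.

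**Theorem 5.** *One has $\Lambda(\ell_2,B)>\max\{1,(n-1)/2\}$. This is witnessed by a demand concentrated at three collinear points.*

*Proof.* For $T>1$ put
$$\omega(x)=\frac{|x'|^2}{2(T-x_1)^2},\qquad\mu(T)=n-1-2T+(n+1)\frac{\mathrm E[\omega X_1]}{\mathrm E\,\omega}.$$
The last quotient lies in $(0,1)$. So $\mu$ is continuous, tends to $-\infty$ as $T\to\infty$, and is positive at $T=(n-1)/2$ when $n\ge4$.

As $T\downarrow1$, the quotient tends to the mean of the density proportional to $(1+s)^{(n+1)/2}(1-s)^{(n-3)/2}$ on $(-1,1)$. That mean is $2/(n+1)$, so $\mu(T)\to n-1>0$. In every dimension we can thus fix
$$T>\max\{1,(n-1)/2\}\quad\text{with}\quad0<\mu(T)<n-1 .$$
Fix also $a\in(-1,0)$ so close to $-1$ that
$$\eta:=(n-1)\,\mathrm E[1+X_1\mid X_1<a]<\mu(T).$$

Let $L=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$ and $D_b(x)=|Lx-be_1|$. Consider
$$h_1=\varepsilon^{-2}(D_T+D_{-1/\varepsilon}),\qquad h_2=D_T,\qquad h_3=D_T+D_a .$$
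In $C^1(B)$ one has
$$D_T=T-x_1+\frac{\varepsilon^2|x'|^2}{2(T-x_1)}+O(\varepsilon^4),\qquad D_{-1/\varepsilon}=\frac1\varepsilon+x_1+O(\varepsilon^3).$$
Hence, as $\varepsilon\to0$, the gradients of $h_1,h_2,h_3$ converge boundedly and almost everywhere on $B$ to those of
$$F_1=\frac{|x'|^2}{2(T-x_1)},\qquad F_2=-x_1,\qquad F_3=2(a-x_1)_+ .$$

With $Z$ as in (3), let $J(h)=(\mathrm E\,\partial_1h,\ \mathrm E\langle\nabla h,Z\rangle)\in\mathbb R^2$. Direct computation gives
$$J(F_1)=(\mathrm E\,\omega)\,(1,\mu(T)),\qquad J(F_2)=-(1,n-1),\qquad J(F_3)=-2\Pr(X_1<a)\,(1,\eta).$$
Since $\eta<\mu(T)<n-1$, the origin is interior to the triangle with these vertices. The same is true of $J(h_1),J(h_2),J(h_3)$ for small $\varepsilon$. So there are $\alpha_1,\alpha_2,\alpha_3>0$ such that $h=\sum_i\alpha_ih_i$ satisfies $J(h)=0$.

Up to a positive factor, $h(x)=f(Lx)$ for the demand with weights
$$\frac{\alpha_1}{\varepsilon^2}+\alpha_2+\alpha_3\ \text{ at }Te_1,\qquad\frac{\alpha_1}{\varepsilon^2}\ \text{ at }-\frac{e_1}\varepsilon,\qquad\alpha_3\ \text{ at }ae_1 .$$
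The point $Te_1$ carries more than half of the weight. By the triangle inequality it is the only Weber point.

The function $h$ is invariant under orthogonal maps of $x'$, so $J(h)=0$ is equivalent to (1). By lemma 1, the ellipsoid $LB$ is optimal for its own volume. Finally, $|L^{-1}(Te_1)|=T$. $\square$

The rest of this section shows that this example is optimal up to an additive error that tends to zero with $1/n$.

Take any demand and any optimal ellipsoid with $\lambda>0$. Choose orthonormal coordinates in which $c=0$ and $L=\operatorname{diag}(l_1,\dots,l_n)$, with $l_1\ge\dots\ge l_n>0$. The distributional Hessian of $f$ is the locally integrable function
$$\nabla^2f(y)=\mathrm E\,\frac{I-uu^\top}{|y-A|},\qquad u=\frac{y-A}{|y-A|}.\tag{6}$$
Let $H(x)=\nabla^2g(x)=L\,\nabla^2f(Lx)\,L$, and let $\|H\|$ be its largest eigenvalue.

The function $\rho(x)=(1-|x|^2)/2$ vanishes on the sphere and has gradient $-x$. Integration by parts gives
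$$\mathrm E[\psi(X)X]=\mathrm E[\rho\,\nabla\psi]\qquad\text{for }\psi\in W^{1,1}(B).\tag{7}$$
In particular, (1) yields $\mathrm E[\rho H]=\lambda I$. We first show that an optimal ellipsoid has at most one long axis.

**Lemma 3.** *One has $l_2^2\le2l_n^2$ and $\mathrm E[\rho\|H\|]\le3\lambda$.*

*Proof.* Let $k(x)=\mathrm E\,|Lx-A|^{-1}$ and $\kappa=\mathrm E[\rho(X)k(X)]$, so that $0<\kappa<\infty$. By (6), the matrix $\lambda L^{-2}=\mathrm E[\rho\,\nabla^2f(LX)]$ lies between $0$ and $\kappa I$ and has trace $(n-1)\kappa$. Thus
$$\lambda=\kappa l_i^2(1-s_i),\qquad s_1\ge\dots\ge s_n\ge0,\qquad\sum_is_i=1.$$
Since $s_2\le1/2$, we get $\kappa l_2^2\le2\lambda\le2\kappa l_n^2$.

The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Hence $\|H\|\le H_{11}+l_2^2k$, and $\mathrm E[\rho\|H\|]\le\lambda+\kappa l_2^2\le3\lambda$. $\square$

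The next lemma is the source of the factor one half.

**Lemma 4.** *If $n\ge8$, then $\mathrm Eg(X)\ge(n-1)\lambda/2$.*

*Proof.* By scaling assume $l_2=1$. Fix $a\in\mathbb R^n$ and $x_1\in(-1,1)$ with $l_1x_1\ne a_1$. The function $\psi(x')=|Lx-a|$ is smooth on $\mathbb R^{n-1}$. Put
$$C=\operatorname{diag}(0,l_2^2,\dots,l_n^2),\qquad\tau=\operatorname{tr}C,\qquad u=\frac{Lx-a}\psi,\qquad q=u^\top Cu .$$
With $\Delta$ denoting the Laplacian in $x'$, differentiation gives $\Delta\psi=(\tau-q)/\psi$ and
$$\psi^3\Delta^2\psi=-\tau^2-2\operatorname{tr}C^2+6\tau q+12\,u^\top C^2u-15q^2.$$

By lemma 3, the nonzero eigenvalues of $C$ lie in $[1/2,1]$, and one of them is 1. Therefore
$$\tau\ge n/2\ge4,\qquad2\operatorname{tr}C^2\ge\tau+1,\qquad u^\top C^2u\le q\le1.$$
The function $(6\tau+12)q-15q^2$ is increasing on $[0,1]$. Hence
$$\psi^3\Delta^2\psi\le-\tau^2-(\tau+1)+6\tau-3=-(\tau-1)(\tau-4)\le0 .$$
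So $\Delta\psi$ is superharmonic, and its spherical means about the origin are nonincreasing in the radius.

Let $Y$ be uniform in the ball of radius $R=\sqrt{1-x_1^2}$ about the origin of $\mathbb R^{n-1}$, and let $M(s)=\mathrm E\psi(sY)$. Integrating by parts as in (7),
$$M'(s)=\mathrm E\langle\nabla\psi(sY),Y\rangle=s\,\mathrm E\Big[\frac{R^2-|Y|^2}2\,(\Delta\psi)(sY)\Big].$$
Thus $M'(s)/s$ is nonincreasing, and $M(1)-M(0)\ge M'(1)/2$.

Average this inequality over $x_1=X_1$ and, independently, $a=A$. The excluded case $l_1X_1=A_1$ has probability zero. By (1),
$$\mathrm Eg(X)-\mathrm Eg(X_1,0)\ge\frac12\sum_{i=2}^n\mathrm E[X_i\,\partial_ig]=\frac{(n-1)\lambda}2 .$$
Since $g\ge0$, the lemma follows. $\square$

**Theorem 6.** *For every $n\ge2$,*
$$\frac{n-1}2<\Lambda(\ell_2,B)\le\frac{n-1}2+\frac{32}{n+1}.$$

*Proof.* The lower bound is theorem 5. For $n\le7$ the right-hand side is at least $n$, so theorem 3 applies. Assume $n\ge8$.

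Let $z=Te$ be a zero of $g$, with $|e|=1$ and $T\ge0$. Write $t=\langle e,x\rangle$ and
$$\delta(x)=\langle\nabla g(x),x-z\rangle-g(x).$$
By convexity $\delta\ge0$. Its gradient is $H(x-z)$, so
$$\partial_e\delta=e^\top H(x+e)-(T+1)\,e^\top He.\tag{8}$$

By (1), $\mathrm E\delta=n\lambda-\mathrm Eg$. By (7), $\mathrm E[t\delta]=\mathrm E[\rho\,\partial_e\delta]$. Using (8) and $\mathrm E[\rho H]=\lambda I$, we obtain
$$\mathrm E[(1+t)\delta]=(n-1-T)\lambda-\mathrm Eg+\mathrm E[\rho\,e^\top H(X+e)].\tag{9}$$

On $B$ one has $\rho\le(1-t^2)/2$, and hence
$$\partial_e\big((1+t)\rho\big)=\rho-t(1+t)\le(1+t)\frac{1-3t}2\le2(1+t).$$
Multiplying by $\delta\ge0$ and integrating by parts gives
$$\mathrm E[(1+t)\delta]\ge-\tfrac12\,\mathrm E[(1+t)\rho\,\partial_e\delta].\tag{10}$$
Together, (8), (9) and (10) yield
$$(T+1-n)\lambda+\mathrm Eg\le\mathrm E\Big[\rho\Big(\frac{3+t}2\,e^\top H(X+e)-\frac{T+1}2(1+t)\,e^\top He\Big)\Big].$$

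Put $\xi=\sqrt{(1+t)\,e^\top He}$. On $B$ one has $|x+e|^2\le2(1+t)$ and $0<(3+t)/2\le2$. By the Cauchy–Schwarz inequality for $H$, the expression multiplying $\rho$ is at most
$$2\sqrt{2\|H\|}\;\xi-\frac{T+1}2\,\xi^2\le\frac{4\|H\|}{T+1}.$$
Lemmas 3 and 4 now give, after division by $\lambda$,
$$T\le\frac{n-1}2+\frac{12}{T+1}.$$
If $T>(n-1)/2$, the last term is less than $24/(n+1)$, which proves the theorem. $\square$

**Remark 2.** In the plane, $\mu$ can be evaluated from the integral
$$\int_{-1}^1\frac{(1-s^2)^{3/2}}{T-s}\,\mathrm ds=\pi\Big((T^2-1)^{3/2}-T^3+\frac{3T}2\Big)$$
and its derivative in $T$. One finds $\mu(T)=1-2\sqrt{T^2-1}$. The construction of theorem 5 then works for every $T\in(1,\sqrt5/2)$, so $\sqrt5/2\le\Lambda(\ell_2,B)\le2$ for $n=2$.

## 5. Conclusions

For the Euclidean norm in $\mathbb R^n$, the localization theorem of [6] has no analogue when the area has a fixed shape or is an axis-parallel rectangle. When the area ranges over the affine images of a centrally symmetric convex body, it holds for every norm after an enlargement by $2n$.

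For ellipsoids the best factor valid for all norms is exactly $n$. The three standard norms behave differently: the factor is $\sqrt n$ for $\ell_1$, $(n-1)/2+O(1/n)$ for $\ell_2$, and $n$ for $\ell_\infty$ when $n\ge3$. All the lower bounds use finitely many demand points.

Two gaps remain. For $n\ge3$, the worst factor over all norms and centrally symmetric shapes has only been placed in $[2n-1,2n]$. The Euclidean factor for ellipsoids has not been determined exactly in any fixed dimension $n\ge2$.

## References

[1] D. Alonso-Gutiérrez, B. González Merino, C.H. Jiménez and R. Villa, John's ellipsoid and the integral ratio of a log-concave function, arXiv:1511.01266.

[2] L.R. Anderson and R.A. Fontenot, Optimal positioning of service units along a coordinate line, Transportation Science 26 (1992) 346–351.

[3] K. Ball, An elementary introduction to modern convex geometry, in: Flavors of Geometry, ed. S. Levy (Cambridge University Press, 1997) 1–58.

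[4] E. Carrizosa, M. Muñoz-Márquez and J. Puerto, Location and shape of a rectangular facility in $\mathbb R^n$: Convexity properties, Mathematical Programming 83 (1998) 277–290.

[5] E. Carrizosa, M. Muñoz-Márquez and J. Puerto, A note on the optimal positioning of service units, Operations Research 46 (1998) 155–156.

[6] E. Carrizosa, M. Muñoz-Márquez and J. Puerto, Optimal positioning of a mobile service unit on a line, Annals of Operations Research 111 (2002) 75–88.

[7] A. Comăneci and F. Plastria, Breakdown points of Fermat–Weber problems under gauge distances, arXiv:2306.13424.

[8] J. Domke, Provable smoothness guarantees for black-box variational inference, in: Proceedings of the 37th International Conference on Machine Learning (2020).

[9] R. Durier and C. Michelot, Geometrical properties of the Fermat–Weber problem, European Journal of Operational Research 20 (1985) 332–343.

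[10] A.A. Giannopoulos and V.D. Milman, Extremal problems and isotropic positions of convex bodies, Israel Journal of Mathematics 117 (2000) 29–60.

[11] Y. Gordon, A.E. Litvak, M. Meyer and A. Pajor, John's decomposition in the general case and applications, Journal of Differential Geometry 68 (2004) 99–119.

[12] G. Ivanov, The John inclusion for log-concave functions, arXiv:2412.18444.

[13] G. Ivanov and M. Naszódi, Functional John ellipsoids, arXiv:2006.09934.

[14] F. John, Extremum problems with inequalities as subsidiary conditions, in: Studies and Essays Presented to R. Courant on his 60th Birthday (Interscience, New York, 1948) 187–204.

[15] M. Lassak, Approximation of convex bodies by centrally symmetric bodies, Geometriae Dedicata 72 (1998) 63–68.
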